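# How Much Does the ROC Surface Determine? Sharp Stability Bounds for Multi-Class Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $J\ge3$ classes, the ROC curve has two natural successors: the surface of attainable true positive rates, and the set of attainable confusion matrices. The first is known to determine the second. This paper finds how stable that determination is, in the worst case over all pairs of experiments and without regularity conditions. For fixed $J$, surfaces at distance $\epsilon$ force the confusion sets, and the values of all decision problems with utilities in $[0,1]$, to agree within order $(\epsilon\log(1/\epsilon))^{1/(J-1)}$. Both the exponent and the logarithm are attained by the test of one class against the rest. For two-action problems, we find the modulus jointly in $J$ and $\epsilon$ up to absolute constants. For confusion matrices compared entrywise, we find it up to a factor of at most order $\log^3J$. When one feature is a function of the other, the modulus has exact order $\min\{1,\sqrt{\epsilon\log J}\}$. Finally, for large $J$, a feature with the higher ROC surface can be nearly useless for a binary decision that its competitor nearly solves.

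**Keywords:** ROC surface, Multi-class classification, Optimal allocation, Comparison of experiments, Le Cam distance, Margin assumption

**JEL Codes:** C14, C38, C44

## 1 Introduction

A performance report is valuable when it informs decisions that its author did not anticipate. A diagnostic test is evaluated once, and is then used by hospitals with different costs, capacities and treatment options. With two classes, the ROC curve serves all of them. A higher curve is at least as good in every decision problem, and two curves within $\epsilon$ of each other give values within $\epsilon$.

Feng (2025, Example 4.1) regards the extension to $J$ classes as unresolved and derives Neyman–Pearson lemmas for two candidates. The *diagonal* candidate records the attainable true positive rates. We call it the ROC surface. It has dimension $J-1$ and is dual to the potential function

$$h(\lambda)=\int\max_j\lambda_jq_j\,d\mu,\qquad\lambda\in\mathbb R^J_+,\tag{1}$$

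where $q_j$ is the density of the features in class $j$. The *off-diagonal* candidate records entire confusion matrices, and lies in a space of dimension $J(J-1)$. The diagonal surface is much easier to report, but most decisions depend on which mistakes are made.

Exact knowledge of $h$ determines the experiment, so in principle nothing is lost. An estimated or published surface, however, is known only approximately. We therefore ask what a surface known to precision $\epsilon$ can certify. For $J\ge3$, the worst-case answers are as follows.

1. For fixed $J$, the error in other decision problems has exact order $(\epsilon\log(1/\epsilon))^{1/(J-1)}$. Under a margin assumption of order $\alpha$, the exponent becomes $(1+\alpha)/(J-1+\alpha)$.
2. If $J$ may grow, the entrywise error in confusion matrices vanishes if and only if $\epsilon\log J\to0$. The error over all decision problems vanishes if and only if $\epsilon^{1/J}\to0$.
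3. If a score is compared with the features from which it is computed, the exact order is $\min\{1,\sqrt{\epsilon\log J}\}$.
4. The ranking given by ROC surfaces can be reversed in a binary decision, and the reversal can be almost total when $J$ is large.

The surface is thus a reliable measure of what a score has lost from its own input. It can be a poor basis for comparing different sources of information.

## 2 Literature

The comparison of experiments is due to Blackwell (1953) and Le Cam (1964). Torgersen (1970) showed that, with two states, testing problems suffice to compute the Le Cam distance. That (1) determines a finite experiment goes back to Morse and Sacksteder (1966); see also Torgersen (1991). Compactness then yields continuity for fixed $J$, but no rate. It is also classical that restricted families of problems need not determine Blackwell's order with three or more states. The new part of our reversal theorem is the size of the reversal.

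In ROC analysis, diagonal surfaces appear in Scurfield (1996) and Mossman (1999), and the full hypersurface in Edwards et al. (2004). The closest work is He et al. (2010), who show for three classes that the ideal observer's diagonal surface determines the full one. Feng, Hong and Nekipelov (2026) study inference on potential functions. Feng, Hong, Li and Wei (2026) give a formula and inference for the volume under the surface, as a measure of the information in features. To our knowledge, no earlier work gives sharp rates for the passage from the surface to other decision problems when $J\ge3$.

Geometrically, the region under the surface is a max-zonoid (Molchanov, 2008). Bourgain and Lindenstrauss (1988) study the analogous stability problem for ordinary zonoids.

Several tools are borrowed. The upper bounds use the integration by parts behind the Koksma–Hlawka inequality (Kuipers and Niederreiter, 1974), the radial and Fréchet representations of extreme value theory, and hashing as in Cormode and Muthukrishnan (2005). The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011), orthant probabilities of a uniform simplex (McNeil and Nešlehová, 2009), and a packing argument in the style of Dudley (1974). The margin assumption is of the type used by Audibert and Tsybakov (2007).

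## 3 Synopsis

Section 4 states the results. Section 5 proves the upper bounds by approximating the value function of a decision problem with signed mixtures of weighted maxima. Section 6 constructs the matching experiments. Four classical facts are collected in the technical addendum.

Two gaps remain when $J$ and $\epsilon$ vary together. The bounds for confusion matrices differ by a logarithmic factor. For the Le Cam distance, we identify exactly when the modulus vanishes, but not its joint order.

## 4 On the Information in ROC Surfaces

### 4.1 Basic Settings

Throughout, $|x|$ is the $\ell_1$ norm of a vector and $\mathbb S$ is the probability simplex in $\mathbb R^J$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

An *experiment* $\mathcal P=(P_0,\dots,P_{J-1})$ consists of the class-conditional laws of a feature $X$ on an arbitrary measurable space. Write $q_j=dP_j/d\mu$ for a dominating measure $\mu$. A *critical function* $\phi$ maps features to probability vectors over actions. Define the convex sets

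$$T=\{(P_j\phi_a)_{j,a=0}^{J-1}:\phi\text{ is a critical function with }J\text{ actions}\},$$

$$H=\{t\in[0,1]^J:\text{some }\phi\text{ has }P_j\phi_j\ge t_j\text{ for all }j\}.$$

Thus $T$ is the set of confusion matrices and $H$ is the region under the ROC surface.

A *decision problem* consists of a prior $w\in\mathbb S$ and a utility matrix $U\in[0,1]^{J\times k}$, with $k$ finite. Its value is

$$V(w,U)=\int\max_a\sum_jw_jU_{ja}q_j\,d\mu .$$

Primes refer to a second experiment $\mathcal P'$ with the same classes, possibly on another feature space.

**Definition 4.1.1.**

1. $d_{\rm ROC}$ is the Hausdorff distance between $H$ and $H'$ in the maximum norm.
2. $d_{\rm conf}$ is the Hausdorff distance between $T$ and $T'$ in the entrywise maximum norm.
3. $d_{\rm test}$ is the supremum of $|V-V'|$ over problems with two actions.
4. $d_{\rm all}$ is the supremum of $|V-V'|$ over all problems. This is the Le Cam distance.

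For $\bullet\in\{\rm test,conf,all\}$, let $\omega_\bullet(J,\epsilon)$ be the supremum of $d_\bullet$ over all pairs of $J$-class experiments with $d_{\rm ROC}\le\epsilon$.

Given a prior $w$, let $\nu$ and $\nu'$ be the laws of the posterior $p\in\mathbb S$ in the two experiments, and put $\sigma=\nu-\nu'$. Both laws have mean $w$, so $\sigma$ annihilates affine functions. With $U_a$ denoting column $a$ of $U$,

$$V-V'=\int f_U\,d\sigma,\qquad f_U(x)=\max_a\langle U_a,x\rangle .$$

The Hausdorff distance between convex sets is the largest difference of their support functions on the dual unit ball. Hence $d_{\rm ROC}=\max_{\lambda\in\mathbb S}|h(\lambda)-h'(\lambda)|$, and $d_{\rm ROC}\le\epsilon$ implies

$$\Big|\int\max_j\lambda_jp_j\,d\sigma\Big|\le\epsilon\sum_jw_j\lambda_j\qquad\text{for all }\lambda\in\mathbb R_+^J.\tag{2}$$

Call a real matrix *row-bounded* if $\sum_a|U_{ja}|\le1$ for every $j$. By the same duality, $d_{\rm conf}$ is the supremum of $|\int f_U\,d\sigma|$ over priors and row-bounded matrices with $J$ columns. Adding a constant to a row does not change this integral. Consequently $d_{\rm test}$ is the corresponding supremum over matrices with the two columns $u\in[-1,1]^J$ and $0$, and

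$$d_{\rm test}\le d_{\rm conf}\le d_{\rm all}\le1 .$$

For $J=2$, all three equal $d_{\rm ROC}$ (Torgersen, 1970).

### 4.2 Stability Theorems

For $J\ge3$ and $0<\epsilon\le1$, put

$$\eta=\min\{1,\epsilon\log(J/\epsilon)\},\qquad r=\min\{J-1,\;2+\lfloor\log(1/\eta)\rfloor\}.$$

**Theorem 4.2.1 (Stability of the ROC surface).** *For all $J\ge3$ and $0<\epsilon\le1$:*

1. $c\,\eta^{1/r}/r\le\omega_{\rm test}\le C\,\eta^{1/r}/r$.
2. $\omega_{\rm test}\le\omega_{\rm conf}\le C(\log r)^3\,\eta^{1/r}/r$.
3. $\max\{\omega_{\rm conf},\,c\,\epsilon^{4/(J-1)}\}\le\omega_{\rm all}\le C\,\eta^{1/(J-1)}$.

**Corollary 4.2.2.** *For fixed $J\ge3$, all three moduli have exact order $(\epsilon\log(1/\epsilon))^{1/(J-1)}$ as $\epsilon\to0$. Along any sequence of pairs $(J,\epsilon)$ with $J\ge3$,*

$$\omega_{\rm test}\to0\iff\omega_{\rm conf}\to0\iff\epsilon\log J\to0,\qquad\omega_{\rm all}\to0\iff\epsilon^{1/J}\to0 .$$

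PROOF. For fixed $J$ and small $\epsilon$ we have $r=J-1$, which gives the first claim.

Next, $\eta\to0$ if and only if $\epsilon\log J\to0$. If $\eta\to0$, then $\sup_{s\ge2}(\log s)^3\eta^{1/s}/s\to0$. If $\eta$ is bounded away from zero, so is $\eta^{1/r}/r$. The last equivalence follows from part 3 and $\eta\le(1+\log J)\sqrt\epsilon$. ∎

For a decision problem, let ${\rm gap}(p)$ be the difference between the two largest of the numbers $\langle U_a,p\rangle$.

**Theorem 4.2.3 (Margin assumption).** *Fix $J\ge3$, $\alpha>0$ and $C_0\ge1$. Consider all pairs with $d_{\rm ROC}\le\epsilon$ and all decision problems such that, in both experiments,*

$$\mathbb P\{{\rm gap}(p)\le t\}\le C_0t^\alpha\quad\text{for all }t>0 .$$

*As $\epsilon\to0$, the supremum of $|V-V'|$ has exact order $(\epsilon\log(1/\epsilon))^{(1+\alpha)/(J-1+\alpha)}$. The constants depend on $J$, $\alpha$ and $C_0$.*

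Call a pair *nested* if $\mathcal P'$ is obtained from $\mathcal P$ by observing only a measurable function of $X$.

**Theorem 4.2.4 (Nested experiments).** *Let $J\ge3$ and $0<\epsilon\le1$. Every nested pair with $d_{\rm ROC}\le\epsilon$ satisfies*

$$d_{\rm all}\le\sqrt{2e\,\epsilon\log J}.$$

*Some nested pair with $d_{\rm ROC}\le\epsilon$ has $d_{\rm test}\ge c\min\{1,\sqrt{\epsilon\log J}\}$.*

In particular, suppose that the plug-in rules based on a fitted score lose at most $\epsilon$ relative to $h(\lambda)$ for every $\lambda\in\mathbb S$. Then, in every decision problem, the best rule based on that score loses at most $\sqrt{2e\,\epsilon\log J}$.

**Theorem 4.2.5 (Reversal).** *For every $J\ge3$ there is a pair with $H\supsetneq H'$, and hence with larger volume under the surface for $\mathcal P$, such that $\mathcal P'$ is strictly better in some two-action problem.*

*If $L=\lfloor\log_2J\rfloor\ge16$, there is also a pair with $H\supsetneq H'$, a prior, and a division of the classes into two equally likely groups with the following property. The least probability of misjudging the group is $1/2-8/L$ under $\mathcal P$ and $8/L$ under $\mathcal P'$.*

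## 5 On Upper Bounds

In this section $J\ge3$, $d_{\rm ROC}\le\epsilon$, and the prior is fixed. For a set $A$ of classes, write $\partial_A=\prod_{j\in A}\partial_j$. Write $\partial=\partial_0\cdots\partial_{J-1}$ for the full mixed derivative.

### 5.1 A Transfer Inequality

**Lemma 5.1.1.** *Let $F$ be smooth on $\mathbb R_+^J$, with $\partial_AF=O(e^{-|x|/4})$ for every $A$. Suppose that $F(0)=0$ and $\|\nabla F(x)\|_\infty\le M\min\{1,|x|^2\}$. Put $g(p)=\int_0^\infty F(Rp)R^{-2}\,dR$. Then, for every $\tau>0$,*

$$\Big|\int g\,d\sigma\Big|\le\epsilon\max_j\int_{\mathbb R_+^J}\frac{|\partial F(t)|}{t_j+\tau}\,dt+4JM\tau .$$

PROOF. Repeated integration gives $F(x)=(-1)^J\int_{t\ge x}\partial F(t)\,dt$. Subtracting the same identity at $x=0$,

$$F(x)=(-1)^{J+1}\int1\{x_j>t_j\text{ for some }j\}\,\partial F(t)\,dt .$$

Let $g_\tau$ be defined like $g$, with each $Rp_j$ replaced by $(Rp_j-\tau)_+$. Since $\int_{1/y}^\infty R^{-2}dR=y$, Fubini's theorem gives

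$$g_\tau(p)=(-1)^{J+1}\int\max_j\frac{p_j}{t_j+\tau}\,\partial F(t)\,dt .$$

By (2), $|\int g_\tau\,d\sigma|$ is at most the first term of the claimed bound. Finally,

$$|g-g_\tau|\le JM\tau\int_0^\infty\min\{1,R^2\}R^{-2}dR=2JM\tau,$$

and $\sigma$ has total variation norm at most $2$. ∎

### 5.2 Smoothing of Convex Functions

Let $f=f_U$, where $U$ has $k\ge2$ columns and entries in $[-1,1]$. Let $0<\delta\le1$. We use two smoothings of $f$.

**(a) Smoothing over classes.** Let $\zeta_0,\dots,\zeta_{J-1}$ be independent, with a fixed smooth even density supported in $[-1,1]$. Put $\tilde f(x)=\mathbb Ef(x+\delta\zeta)$. Then $\|\tilde f-f\|_\infty\le J\delta$.

**(b) Smoothing over actions, for row-bounded $U$.** Let $K$ be the probability density proportional to

$$\prod_{i\ge1}\Big(\frac{\sin(y/4i^2)}{y/4i^2}\Big)^2 .$$

Its Fourier transform is supported in $[-1,1]$, because $2\sum_i1/(4i^2)<1$. Each factor with $i\le\sqrt{|y|/8}$ is at most $1/4$, so $K(y)\le Ce^{-c\sqrt{|y|}}$. Thus $K$ is a Schwartz function, and $\|K^{(i)}\|_1\le1$ for all $i$ by Theorem T.1. For independent $Z_a$ with density $K$, put

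$$\psi(y)=\mathbb E\max_a(y_a+\delta Z_a),\qquad\tilde f(x)=\psi(U^{\mathsf T}x).$$

A union bound gives $\|\tilde f-f\|_\infty\le\delta\,\mathbb E\max_a|Z_a|\le C\delta\log^2k$.

**Proposition 5.2.1.** *Let $\tilde f$ be given by (a), or by (b) with $k\le J$. For an integer $n\ge3$, put*

$$\chi(R)=\frac{R^ne^{-R}}{(n-1)!},\qquad g(p)=\int_0^\infty\tilde f(Rp)\chi(R)R^{-2}\,dR .$$

*Then $|\int g\,d\sigma|\le C^{n+J}\delta^{2-J}\epsilon\log(J/\epsilon)$.*

PROOF.

**step 1** For every $A$, the function $\partial_A\tilde f$ is a difference of two convex functions that are $(C/\delta)^{|A|}$-Lipschitz in the $\ell_1$ norm.

In case (a), move the derivatives onto the density of $\delta\zeta$. In case (b), $\partial_j$ acts on $\psi$ as $\sum_aU_{ja}\,\partial/\partial y_a$, with $\sum_a|U_{ja}|\le1$, and every partial derivative of order $i$ of the density of $\delta Z$ has $L^1$ norm at most $\delta^{-i}$. In either case, $\partial_A\tilde f$ is an integral of convex $1$-Lipschitz functions against a signed measure of norm at most $(C/\delta)^{|A|}$. Splitting that measure into its positive and negative parts proves the claim.

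One further differentiation gives $|\partial_A\tilde f|\le(C/\delta)^{|A|-1}$ for nonempty $A$. Also $|\tilde f(x)|\le|x|+CJ$.

**step 2** Put $F(x)=\tilde f(x)\chi(|x|)$. Since $R^ie^{-R}/i!\le2^ie^{-R/2}$, Leibniz's rule gives $|\chi^{(i)}(R)|\le n2^{n+i}e^{-R/2}$. As $n\ge3$, Lemma 5.1.1 applies with $M\le C^{n+J}$. Moreover,

$$|\partial F(t)|\le C^{n+J}e^{-|t|/2}\sum_A|\partial_A\tilde f(t)| .$$

Take $\tau=\epsilon$. It suffices to show, for every $A$ and $j$, that

$$\int_{\mathbb R_+^J}|\partial_A\tilde f(t)|\frac{e^{-|t|/2}}{t_j+\epsilon}\,dt\le C^J\delta^{2-J}\log(J/\epsilon).\tag{3}$$

If $|A|\le J-1$, this follows from step 1 and the bound $\int_0^\infty e^{-s/4}(s+\epsilon)^{-1}ds\le C\log(J/\epsilon)$.

**step 3** For $|A|=J$, convexity saves one power of $\delta$. Choose distinct classes $i,l$ different from $j$. A smooth convex $\Lambda$-Lipschitz function $\varphi$ satisfies

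$$|\partial_i\partial_l\varphi|\le\tfrac12(\partial_i^2\varphi+\partial_l^2\varphi),\qquad\int\partial_i^2\varphi\,dt_i\le2\Lambda,\qquad\int\partial_l^2\varphi\,dt_l\le2\Lambda .$$

Hence the integral of $|\partial_i\partial_l\varphi|$ against the weight in (3) is at most $C^J\Lambda\log(J/\epsilon)$.

By step 1, $\partial\tilde f=\partial_i\partial_l(\varphi^+-\varphi^-)$, where $\varphi^\pm$ are convex with $\Lambda=(C/\delta)^{J-2}$. Apply the preceding bound to mollifications of $\varphi^\pm$ and use Fatou's lemma. This proves (3). ∎

Since $f$ is homogeneous and $\int_0^\infty\chi(R)R^{-1}dR=1$,

$$g(p)-f(p)=\int_0^\infty(\tilde f-f)(Rp)\,\chi(R)R^{-2}dR,\qquad\int_0^\infty\chi(R)R^{-2}dR=\frac1{n-1}.\tag{4}$$

### 5.3 Bounds through Moments

Proposition 5.2.1 is useful when $\epsilon$ is exponentially small in $J$. The next two results cover the remaining range.

**Lemma 5.3.1.** *For all $n\ge1$ and $u_1,\dots,u_n\in[-1,1]^J$,*

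$$\Big|\int\prod_{i=1}^n\langle u_i,p\rangle\,d\sigma\Big|\le C^n\eta^{1/3}.$$

PROOF. We may assume $\eta<1$. For independent random signs $\varsigma_i$,

$$\prod_iy_i=\frac{n^n}{n!}\,\mathbb E\Big[\prod_i\varsigma_i\cdot\Big(\frac1n\sum_i\varsigma_iy_i\Big)^n\Big].$$

It therefore suffices to treat the case in which all $u_i$ equal a single vector $u$. Define

$$G(z)=\int\!\!\int_0^\infty e^{-R(2+z\langle u,p\rangle)}(1-e^{-R})^3R^{-2}\,dR\,d\sigma(p).$$

This function is holomorphic for $|z|<2$, and $|G|\le C$ for $|z|\le1$.

For real $z\in[-1,1]$, apply Lemma 5.1.1 with $M=6$ and $\tau=\epsilon/J$ to

$$F(x)=e^{-2|x|-z\langle u,x\rangle}(1-e^{-|x|})^3 .$$

This is a signed combination, of total weight $8$, of functions $e^{-\langle s,x\rangle}$ with $s\in[1,6]^J$. For each of them, $|\partial e^{-\langle s,t\rangle}|$ is a product of exponential probability densities. Its integral against $(t_j+\tau)^{-1}$ is therefore at most $6\log(1+1/\tau)+1$. We obtain $|G|\le C\eta$ on $[-1,1]$.

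By Theorem T.2, $|G|\le C\eta^{1/3}$ for $|z|\le1/2$. The $n$th Taylor coefficient of $G$ is $(-1)^na_n\int\langle u,p\rangle^nd\sigma$, where

$$a_n=\frac1{n!}\int_0^\infty R^{n-2}e^{-2R}(1-e^{-R})^3dR\ge C^{-n}.$$

The last inequality follows by restricting the integral to $[n,n+1]$. Cauchy's estimate finishes the proof. ∎

**Proposition 5.3.2.** *If $U$ is row-bounded with $k\ge2$ columns, then $|\int f_U\,d\sigma|\le C(\log k)^3/r$. Moreover, $d_{\rm conf}\le C(\log r)^3/r$.*

PROOF.

**step 1** Use smoothing (b) with $\delta=1/N$, for an integer $N\ge1$. Every partial derivative of $\psi$ of order $i\ge1$ is bounded by $N^{i-1}$. For $p\in\mathbb S$, the vector $y=U^{\mathsf T}p$ satisfies $|y|\le1$. At such points, the Taylor polynomial of $\psi$ at zero of degree $3N$ has error at most

$$N^{3N}/(3N+1)!\le1/N .$$

The absolute values of its nonconstant coefficients sum to at most $k^{3N}e^N$. By Lemma 5.3.1,

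$$\Big|\int f_U\,d\sigma\Big|\le\frac{C\log^2k}{N}+(Ck)^{3N}\eta^{1/3}.$$

The definition of $r$ gives $\eta\le e^{2-r}$. Take $N=\lfloor c\,r/\log k\rfloor$, with $c$ so small that the second term is at most $Ce^{-r/6}$. This proves the first claim. If this $N$ is zero, the claim is trivial.

**step 2** Now let $k=J$. Since $|y|\le1$, we have $\max_ay_a\ge-1/J$. Thus $f_U$ differs from $\max_a(y_a)_+$ by at most $1/r$.

Assign the columns independently and uniformly to $r^2$ groups. Add up the columns within each group and append a zero column. The resulting matrix $\hat U$ is row-bounded and has $r^2+1$ columns.

Fix $p$. In group $b$, let $e_b$ be the sum of all the $|y_a|$ except one largest. The positive part of the group sum differs from the largest $(y_a)_+$ in the group by at most $e_b$.

Let $S$ be the sum of $|y_ay_{a'}|$ over ordered pairs $a\ne a'$ that share a group. Then $e_b^2\le S$ for every $b$, and $\mathbb ES\le r^{-2}$. It follows that $|\mathbb Ef_{\hat U}-f_U|\le2/r$ on $\mathbb S$. Apply step 1 to each realization of $\hat U$. ∎

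PROOF OF THE UPPER BOUNDS IN THEOREM 4.2.1. The bounds are trivial if $\eta=1$. Otherwise, Proposition 5.2.1 and (4), with $n=J$, give an absolute constant $C_1\ge2$ such that

$$\Big|\int f\,d\sigma\Big|\le\frac{2\|\tilde f-f\|_\infty}{J-1}+C_1^{J-1}\eta\,\delta^{2-J}\qquad(0<\delta\le1).$$

Put $\delta=2C_1\eta^{1/(J-1)}$.

Suppose that $\delta\le1$. Then $r=J-1$, and the second term equals $2^{1-J}\delta\le\delta/J$. Smoothing (b) with $k=2$ gives part 1, smoothing (b) with $k=J$ gives part 2, and smoothing (a) gives part 3.

Suppose that $\delta>1$. Then part 3 is trivial, and $\eta^{1/r}\ge\min\{e^{-1},1/(2C_1)\}$. Parts 1 and 2 follow from Proposition 5.3.2. ∎

PROOF OF THE UPPER BOUND IN THEOREM 4.2.3. Here constants may depend on $J$, $\alpha$ and $C_0$. Use smoothing (a), with $n=\lceil\alpha\rceil+2$.

If $R\,{\rm gap}(p)>J\delta$, then $f$ is linear on $Rp+[-\delta,\delta]^J$, so $\tilde f(Rp)=f(Rp)$. By (4),

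$$\int|g-f|\,d(\nu+\nu')\le2C_0(J\delta)^{1+\alpha}\int_0^\infty\chi(R)R^{-2-\alpha}dR\le C\delta^{1+\alpha}.$$

Hence $|V-V'|\le C(\delta^{1+\alpha}+\eta\,\delta^{2-J})$. Take $\delta=\eta^{1/(J-1+\alpha)}$. ∎

### 5.4 Nested Experiments

PROOF OF THE UPPER BOUND IN THEOREM 4.2.4.

**step 1** Put $\beta=1+1/\log J\in(1,2)$. For independent standard exponential variables $E_j$, let $\lambda_j=E_j^{-1/\beta}/\Gamma(1-1/\beta)$. Then $\mathbb E\lambda_j=1$ and $\mathbb E\max_j\lambda_jp_j=\|p\|_\beta$.

Let $p$ and $\bar p$ be the posteriors in $\mathcal P$ and $\mathcal P'$. Nesting gives $\mathbb E[p\mid\bar p]=\bar p$. Averaging (2) over $\lambda$ gives

$$\mathbb E\|p\|_\beta-\mathbb E\|\bar p\|_\beta\le\epsilon .$$

**step 2** At an interior point $p$ of $\mathbb S$, the second derivative of $\|\cdot\|_\beta$ in a direction $d$ with $\sum_jd_j=0$ is

$$(\beta-1)\|p\|_\beta^{1-\beta}\min_{t\in\mathbb R}\sum_jp_j^{\beta-2}(d_j-tp_j)^2 .$$

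We have $\|p\|_\beta\le1$ and $\sum_jp_j^{2-\beta}\le J^{\beta-1}=e$. Also $|t|\le|d-tp|$, and so $|d|\le2|d-tp|$. By the Cauchy–Schwarz inequality, the second derivative is at least $|d|^2/(4e\log J)$.

The norm is continuously differentiable on all of $\mathbb S$. Expanding it about $\bar p$ and taking expectations gives

$$\mathbb E|p-\bar p|^2\le8e\,\epsilon\log J .$$

With utilities in $[0,1]$, the function $f_U$ is $\tfrac12$-Lipschitz on $\mathbb S$. Hence $|V-V'|\le\sqrt{2e\,\epsilon\log J}$. ∎

## 6 On Lower Bounds

We use two conventions.

First, nonnegative functions $q_j$ with $\int q_j\,d\mu\le1$ define an experiment once the missing mass of each class is placed on a private point that reveals the class. If two families have the same integrals, these points cancel in $h-h'$ and in $V-V'$.

Second, a class may be duplicated. In $h$, the two weights are then replaced by their maximum. Duplication does not increase $d_{\rm ROC}$, and it preserves nesting and all existing decision problems. It is therefore enough to construct examples with at most $J$ classes.

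Write $\lambda_{(2)}$ for the second largest coordinate of $\lambda$.

### 6.1 One Class against the Rest

Fix $m\ge2$ and $0<\delta\le1/2$. Let $D=(D_1,\dots,D_m)$ be a random probability vector with density $\rho(D_1)$ relative to the uniform law on the simplex. Let $\xi,\xi'\in[-1,1]$ be independent of $D$ and have equal means. Put $v=1+\delta\xi$ and $v'=1+\delta\xi'$.

Define $\mathcal P$ by the following densities relative to the law of $(\xi,D)$:

$$q_0=v/2,\qquad q_j=mD_j/2\quad(1\le j\le m).\tag{5}$$

Define $\mathcal P'$ in the same way from $\xi'$. The definition requires $\mathbb ED_j\le2/m$, which holds for $\rho\equiv1$.

Give class $0$ prior probability $1/2$, and each other class $1/(2m)$. Award utility one for deciding correctly whether the class is $0$. Apart from the private points, the value is $\mathbb E\max\{v,1\}/4$. Thus

$$V-V'=\frac\delta4\,(\mathbb E\xi_+-\mathbb E\xi'_+).\tag{6}$$

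We next compute $h-h'$. By continuity, we may assume that all $\lambda_j>0$. For nonempty $A\subset\{1,\dots,m\}$, put

$$b_A=\sum_{j\in A}\frac1{m\lambda_j},\qquad\kappa_A=\frac{1\{1\in A\}}{m\lambda_1b_A},\qquad s_A=\lambda_0b_A .$$

For $t\in[0,1]$, the set $\{D:m\lambda_jD_j>t/b_A\text{ for all }j\in A\}$ is a translate of the simplex scaled by $1-t$. Its probability is

$$S_A(t)=(1-t)^{m-1}\,\mathbb E\rho\big(\kappa_At+(1-t)B\big),\qquad B\sim{\rm Beta}(1,m-1).$$

Set $S_A(t)=0$ for $t>1$, and put $I_A(s)=\int_s^\infty S_A(t)\,dt$. Apply the identity $\mathbb E\max\{y,Y\}=y+\int_y^\infty\mathbb P\{Y>t\}\,dt$ to $Y=\max_{j\ge1}m\lambda_jD_j$. Inclusion–exclusion then gives

$$h(\lambda)-h'(\lambda)=\frac12\sum_A\frac{(-1)^{|A|+1}}{b_A}\big[\mathbb EI_A(s_Av)-\mathbb EI_A(s_Av')\big].\tag{7}$$

**Lemma 6.1.1.** *Suppose that $\xi$ and $\xi'$ have the same moments up to order $m$.*

1. *For $\rho\equiv1$, we have $|h(\lambda)-h'(\lambda)|\le(8\delta)^m\lambda_{(2)}$.*
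2. *For a suitable $\rho$, we have $d_{\rm ROC}\le(C\delta)^m/\log(1/\delta)$.*

PROOF.

**step 1** The function $y\mapsto(1-sy)_+^m$ is a polynomial on $[1-\delta,1+\delta]$ unless $1/s$ lies inside that interval. In the exceptional case, $2/3\le s\le2$ and the function takes values in $[0,(4\delta)^m]$ there. Therefore

$$\big|\mathbb E(1-sv)_+^m-\mathbb E(1-sv')_+^m\big|\le(4\delta)^m\,1\{2/3\le s\le2\}.\tag{8}$$

For $\rho\equiv1$ we have $I_A(s)=(1-s)_+^m/m$. Always $1/(mb_A)\le\min_{j\in A}\lambda_j$, and $s_A\ge2/3$ implies $1/(mb_A)\le\lambda_0$. Part 1 follows from (7).

**step 2** For part 2, put $\theta=\delta^{1/(2m+2)}$. If $\theta>(e^{11}m)^{-2}$, then $\log(1/\delta)\le C^m$, and $\rho\equiv1$ suffices. Otherwise take

$$\rho(t)=\frac{t}{Z(t+\theta)^2},$$

where $Z$ is the normalizing constant. Integration over $[\theta,1/m]$ shows that

$$Z=\int_0^1\frac{t\,(m-1)(1-t)^{m-2}}{(t+\theta)^2}\,dt\ge\frac{m-1}{4e}\log\frac1{m\theta}\ge\max\{m-1,\;c\log(1/\delta)\}.$$

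Since $t\rho(t)\le1/Z$, we have $\mathbb ED_1\le1/(m-1)$. The same bound holds for the other coordinates by symmetry among them. Hence (5) is well defined.

**step 3** Write

$$I_A(s)=\rho(\kappa_A)(1-s)_+^m/m+\tilde I_A(s).$$

If $1\notin A$, then $\rho(\kappa_A)=\rho(0)=0$. If $1\in A$, then

$$\frac{\rho(\kappa_A)}{mb_A}=\lambda_1\kappa_A\rho(\kappa_A)\le\frac{\lambda_1}{Z}.$$

For $\lambda\in\mathbb S$, the first terms thus contribute at most $(8\delta)^m/Z$ to (7).

On $[0,1]$ we have $-\tilde I_A'(t)=(1-t)^{m-1}Q(t)$, where

$$Q(t)=\mathbb E\rho\big(\kappa_At+(1-t)B\big)-\rho(\kappa_A).$$

Here $Q(1)=0$ and $|Q^{(i)}|\le(i+2)!\,\theta^{-i-1}$. So $\tilde I_A'$ vanishes to order $m$ at $1$. By Leibniz's rule, $\tilde I_A^{(m)}$ is Lipschitz on $[0,\infty)$ with constant at most $C^mm!\,\theta^{-m-1}$.

Terms with $s_A>2$ vanish. For the others, expand $\tilde I_A$ about $s_A$ to degree $m$. The polynomial part cancels by moment matching. Since $1/b_A\le m$, the remainders contribute at most

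$$C^m(\delta/\theta)^{m+1}=C^m\delta^{m+1/2}$$

to (7). As $\delta^{1/2}\le C/\log(1/\delta)$, part 2 follows. ∎

We also need the case $m=2$, $\rho\equiv1$, $\xi'=0$, with $\xi$ a random sign. This pair is nested, because $\mathcal P'$ is obtained by forgetting $\xi$. Here $0\le I_A''\le1$, so the summand for $A$ in (7) has absolute value at most

$$\frac{s_A^2\delta^2}{2b_A}\,1\{s_A\le2\}\le\delta^2\min\{\lambda_0,\;4\min_{j\in A}\lambda_j\}.$$

For this three-class pair, therefore,

$$|h(\lambda)-h'(\lambda)|\le6\delta^2\lambda_{(2)},\qquad V-V'=\delta/8 .\tag{9}$$

### 6.2 Splitting Classes

The next lemma spreads a discrepancy over many scales. A single weight vector detects only a small share of it.

**Lemma 6.2.1.** *Suppose that a pair with $m+1\ge2$ classes satisfies $|h(\lambda)-h'(\lambda)|\le\gamma\lambda_{(2)}$. For every integer $L\ge1$, there is a pair with $(m+1)2^{L-1}$ classes whose potentials satisfy*

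$$|\hat h(\lambda)-\hat h'(\lambda)|\le\frac{8\gamma}L\big(|\lambda|-\|\lambda\|_\infty\big).$$

*Every decision problem for the original pair corresponds to a problem for the new pair with the same actions and the same two values. Nesting is preserved.*

PROOF.

**step 1** Put $n=2^{L-1}$. Draw $\theta$ uniformly from $\{1,1/2,\dots,1/n\}$. Given $\theta$, draw independent uniform subsets $G_0,\dots,G_m$ of $\{1,\dots,n\}$, each of size $\theta n$. Relative to the product of this law with $\mu$, give class $(j,b)$ the density

$$q_j\,1\{b\in G_j\}/\theta .$$

Do the same in the second experiment. This preserves nesting.

The average of these densities over $b$ is exactly $q_j$. Values are therefore unchanged if class $(j,b)$ receives prior $w_j/n$ and the utilities of class $j$.

**step 2** We have $\hat h(\lambda)=\mathbb Eh(\Lambda)$, where $\Lambda_j=\theta^{-1}\max_{b\in G_j}\lambda_{jb}$. Hence $|\hat h-\hat h'|\le\gamma\,\mathbb E\Lambda_{(2)}$.

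Let $N(t)$ count the weights $\lambda_{jb}$ that exceed $t$. A union bound over pairs with different $j$ gives

$$\mathbb P\{\theta\Lambda_{(2)}>t\mid\theta\}\le\min\{1,\theta^2N(t)^2\}\,1\{N(t)\ge2\}.$$

For $N\ge2$, summing over the dyadic values of $\theta$ gives

$$\sum_\theta\theta^{-1}\min\{1,\theta^2N^2\}\le4N\le8(N-1).$$

Finally, $\int_0^\infty(N(t)-1)_+\,dt=|\lambda|-\|\lambda\|_\infty$. ∎

With $J\ge m+1$ classes available, we may take

$$L=1+\Big\lfloor\log_2\frac J{m+1}\Big\rfloor\ge\frac{\log J}{m+1}.\tag{10}$$

### 6.3 Completion of the Proofs

PROOF OF THE LOWER BOUNDS IN THEOREM 4.2.1.

**part 1** We first bound $\omega_{\rm test}$. Take $m=r$, and take $\xi,\xi'$ from Theorem T.3. By (6), $d_{\rm test}\ge c\delta/r$.

Lemma 6.1.1(1), Lemma 6.2.1 and (10) give a pair with $d_{\rm ROC}\le(C\delta)^r/\log J$. Lemma 6.1.1(2) gives a pair with $d_{\rm ROC}\le(C\delta)^r/\log(1/\delta)$. The better of the two satisfies

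$$d_{\rm ROC}\le\frac{(C_2\delta)^r}{\log(J/\delta)}$$

for an absolute constant $C_2\ge1$. Put $\delta=\eta^{1/r}/(2C_2)$. Then

$$\log(J/\delta)\ge\frac1r\log(J/\eta)\ge\frac1{2r}\log(J/\epsilon).$$

Thus $d_{\rm ROC}\le2r\,2^{-r}\epsilon\le\epsilon$, and $\omega_{\rm test}\ge c\,\eta^{1/r}/r$.

**part 2** It remains to prove $\omega_{\rm all}\ge c\,\epsilon^{4/m}$, where now $m=J-1$.

**step 1** For small $\delta$, choose a maximal family $z_1,\dots,z_N\in[-1,1]^m$ with $\|z_i\pm z_l\|_2\ge\delta\sqrt m$ for $i\ne l$. The balls of radius $\delta\sqrt m$ about the points $\pm z_i$ cover the cube, and each has volume at most $(5\delta)^m$. After discarding at most one point, $N$ is even and $N\ge(c/\delta)^m$.

Pair the points. Send one point of each pair to a set $\mathcal Z$ at random, and the other to $\mathcal Z'$. Let $z$ be a uniform point of $\mathcal Z$ multiplied by a random sign. Define $\mathcal P$ by the densities $q_0=1$ and $q_j=1+z^{(j)}$, where $z^{(j)}$ is the $j$th coordinate. Define $\mathcal P'$ from $\mathcal Z'$ in the same way.

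The difference $h-h'$ is an average of $N/2$ independently signed functions of $\lambda$. Each is $4$-Lipschitz and vanishes at zero. By Theorem T.4, some realization has

$$d_{\rm ROC}\le C\sqrt{J/N}\le(C\delta)^{m/2}.$$

**step 2** Put

$$\varphi_{\mathcal Z}(z)=\max_{y\in\pm\mathcal Z}\frac{2\langle y,z\rangle-\|y\|_2^2}m=\frac{\|z\|_2^2-{\rm dist}(z,\pm\mathcal Z)^2}m .$$

This is a maximum of linear forms in $q$. The coefficient of $q_0$ lies in $[-3,1]$, and the other coefficients lie in $[-2/m,2/m]$. With $w_0=1/2$ and $w_j=1/(2m)$, the function $\varphi_{\mathcal Z}/8$ therefore represents a decision problem, up to a linear term. The same holds for $\mathcal Z'$.

The function $\varphi_{\mathcal Z}-\varphi_{\mathcal Z'}$ is at least $\delta^2$ on $\pm\mathcal Z$ and at most $-\delta^2$ on $\pm\mathcal Z'$. Hence $d_{\rm all}\ge\delta^2/8$. Take $\delta=c\,\epsilon^{2/m}$. ∎

PROOF OF THE LOWER BOUND IN THEOREM 4.2.3. Here constants may depend on $J$ and $\alpha$. Put $m=J-1$. Take the divided difference on $m+2$ distinct nodes, one equal to $1$ and the others in $[-1,-1/2]$. Let the laws of $\xi$ and $\xi'$ be its normalized positive and negative parts. Their first $m$ moments agree, $|\xi|,|\xi'|\ge1/2$, and $\mathbb E\xi_+>0=\mathbb E\xi'_+$.

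Use Lemma 6.1.1(2), and multiply all densities in (5) by $(\delta/5)^\alpha$ before adding the private points. In the test of class $0$ against the rest, the private points have gap $1$. The remaining points have total probability at most $(\delta/5)^\alpha$, and their gap is $|v-1|/(v+1)\ge\delta/5$. So the margin assumption holds in both experiments. Moreover,

$$d_{\rm ROC}\le\frac{C\delta^{m+\alpha}}{\log(1/\delta)},\qquad V-V'\ge c\,\delta^{1+\alpha}.$$

Take $\delta=c\,(\epsilon\log(1/\epsilon))^{1/(m+\alpha)}$. ∎

PROOF OF THE LOWER BOUND IN THEOREM 4.2.4. Apply Lemma 6.2.1 and (10) to the pair in (9). The result is nested, with $d_{\rm ROC}\le144\,\delta^2/\log J$ and $d_{\rm test}\ge\delta/8$. Take $\delta=\min\{1,\sqrt{\epsilon\log J}\}/12$. ∎

PROOF OF THEOREM 4.2.5.

**step 1** Suppose that a pair satisfies $|h-h'|\le\gamma(|\lambda|-\|\lambda\|_\infty)$ with $0<\gamma\le1/2$. Duplication of classes preserves this inequality.

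Modify $\mathcal P$ so that it reveals the class with probability $2\gamma$. Modify $\mathcal P'$ so that it returns a blank signal with probability $2\gamma$. The new potentials are

$$(1-2\gamma)h(\lambda)+2\gamma|\lambda|\qquad\text{and}\qquad(1-2\gamma)h'(\lambda)+2\gamma\|\lambda\|_\infty .$$

Their difference is at least $\gamma(|\lambda|-\|\lambda\|_\infty)$, so the modified pair has $H\supsetneq H'$. Each value changes by at most $2\gamma$.

**step 2** For the first claim, use the pair in (9) with the two experiments exchanged, and $\gamma=6\delta^2$. After the modification, $\mathcal P'$ is better by at least $\delta/8-24\delta^2$. This is positive for small $\delta$.

For the second claim, start from two classes, with $\mathcal P$ uninformative and $\mathcal P'$ perfectly informative. Then $|h-h'|=\lambda_{(2)}$. Lemma 6.2.1 gives a pair with $2^L$ classes to which step 1 applies with $\gamma=8/L$. The least probabilities of misjudging the original class are $1/2$ and $0$. After the modification, they are $1/2-\gamma$ and $\gamma$. ∎

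## T Technical addendum

**Theorem T.1 (Bernstein's inequality).** *If $K\in L^1(\mathbb R)$ and $\int e^{-ity}K(y)\,dy$ vanishes for $|t|>1$, then $\|K'\|_1\le\|K\|_1$.*

**Theorem T.2 (Two-constants bound).** *Let $G$ be holomorphic near the closed unit disc and let $0<\eta\le1$. Suppose that $|G|\le M$ on the disc and $|G|\le M\eta$ on $[-1,1]$. Then $|G(z)|\le M\eta^{1/3}$ for $|z|\le1/2$.*

**Theorem T.3 (Moment matching).** *For every $m\ge1$, there are random variables $\xi,\xi'\in[-1,1]$ with the same moments up to order $m$ and with $\mathbb E\xi_+-\mathbb E\xi_+'\ge c/m$.*

**Theorem T.4 (Entropy bound).** *Let $\varphi_1,\dots,\varphi_N$ be $1$-Lipschitz in the $\ell_1$ norm on $\mathbb R_+^J$ and vanish at zero. For independent random signs $\varsigma_i$,*

$$\mathbb E\sup_{\lambda\in\mathbb S}\Big|\frac1N\sum_i\varsigma_i\varphi_i(\lambda)\Big|\le C\sqrt{J/N}.$$

For Theorem T.1, see chapter 11 of Boas (1954).

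Theorem T.2 is the two-constants theorem (Ransford, 1995, section 4.3) applied to each half-disc. The diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at points with $|z|\le1/2$.

Theorem T.3 is the dual form of Bernstein's theorem that polynomials of degree $m$ cannot approximate $|x|$ on $[-1,1]$ with error below $c/m$. See Lemma 1 of Cai and Low (2011).

Theorem T.4 is Dudley's inequality (Giné and Nickl, 2021, Theorem 2.3.7), with the covering bound $(3/t)^J$ for the unit ball.
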